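# A projection proof of the generalization bound for binary matrix completion

Claude

*Autonomous unpublished manuscript*

This note reproves Theorem 5.1 of Wang [2020], the uniform misclassification bound for low-rank matrices with bounded entries under uniform sampling. The usual proof needs a max-norm factorization theorem and Grothendieck's inequality. We replace both by one orthogonal projection and prove all remaining steps. The constants are $C_1=2\sqrt2$ and $C_2=1$. The logistic loss is taken with its usual sign, which corrects a misprint in the original statement (Remark 1).

**Assumption 1** (Sub-Gaussian rows)**.** The random matrix $\boldsymbol B\in\mathbb R^{d_1\times d_2}$ has independent rows $\boldsymbol b_1,\dots,\boldsymbol b_{d_1}$, and

$$\mathbb E\exp(t\langle \boldsymbol b_i,\boldsymbol x\rangle)\le e^{t^2/2}\quad\text{for all } i\in[d_1],\ \boldsymbol x\in\{-1,1\}^{d_2},\ t\in\mathbb R.$$

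**Proposition 1** (Norm of a matrix with sub-Gaussian rows)**.** *Write $\|\boldsymbol B\|_{\infty\to2}=\max_{\|\boldsymbol x\|_\infty\le1}\|\boldsymbol B\boldsymbol x\|_2$. Under Assumption 1,*

$$\mathbb E\|\boldsymbol B\|_{\infty\to2}\le\sqrt{2(d_1+d_2)}.$$

*Proof.* Let $Z=\langle \boldsymbol b_i,\boldsymbol x\rangle$ for a sign vector $\boldsymbol x$, and let $g$ be an independent standard normal variable. Integrating in the two possible orders gives

$$\mathbb E e^{3Z^2/8}=\mathbb E e^{\sqrt3\,gZ/2}\le\mathbb E e^{3g^2/8}=2.$$

By convexity, the maximum defining $\|\boldsymbol B\|_{\infty\to2}$ is attained at a sign vector. Jensen's inequality and the independence of the rows therefore give

$$\exp\Big(\tfrac38\big(\mathbb E\|\boldsymbol B\|_{\infty\to2}\big)^2\Big)\le\sum_{\boldsymbol x\in\{-1,1\}^{d_2}}\ \prod_{i=1}^{d_1}\mathbb E e^{3\langle \boldsymbol b_i,\boldsymbol x\rangle^2/8}\le 2^{d_1+d_2}.$$

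Take logarithms and use $\frac83\log2<2$. $\square$

## 1 Problem

A sign matrix $\boldsymbol Y=[\![y_\omega]\!]\in\{-1,1\}^{d_1\times d_2}$ is revealed at $n$ random positions $\Omega=(\omega_1,\dots,\omega_n)$, where $\omega_k=(i_k,j_k)$. We predict $\boldsymbol Y$ by the entrywise sign of a matrix in

$$\mathcal P(r,\alpha)=\{\Theta=[\![\theta_\omega]\!]\in\mathbb R^{d_1\times d_2}:\ \operatorname{rank}(\Theta)\le r,\ \max_\omega|\theta_\omega|\le\alpha\}.$$

By how much can the error on the whole matrix exceed the loss on the sample? The goal is a bound of order $\alpha\sqrt{r(d_1+d_2)/n}$, uniform over $\mathcal P(r,\alpha)$ and free of logarithmic factors.

## 2 Earlier solution

Standard margin arguments [Koltchinskii and Panchenko, 2002; Bartlett and Mendelson, 2002] reduce the question to bounding

$$R(\Omega)=\mathbb E_\xi\max_{\Theta\in\mathcal P(r,\alpha)}\sum_{k=1}^n\xi_k\theta_{\omega_k},\tag{1}$$

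where the $\xi_k$ are independent uniform signs. The simplest earlier treatment of (1) that we know has three parts.

First, every $\Theta\in\mathcal P(r,\alpha)$ has max-norm at most $\alpha\sqrt r$. This comes from John's ellipsoid theorem [Linial et al., 2007] or from the semidefinite dual formula for the max-norm [Foygel and Srebro, 2011, Lemma 1].

Second, Grothendieck's inequality places the max-norm unit ball inside a constant multiple of the convex hull of the rank-one sign matrices.

Third, an exponential-moment bound handles this finite family.

The last two parts are due to Srebro and Shraibman [2005], and Foygel and Srebro [2011] combine all three. Wang [2020] follows this route, quoting the complexity bound from Ghadermarzy et al. [2019]. Counting sign patterns [Srebro et al., 2004] and the trace-norm argument in Foygel and Srebro [2011] each give an additional logarithmic factor.

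## 3 New proposal

We bound (1) without factorizing $\Theta$.

1. Put each sign $\xi_k$ at position $\omega_k$, adding the signs at repeated positions. Divide each sampled row by the square root of its number of observations. The resulting matrix $\boldsymbol B$ satisfies Assumption 1.
2. Apply $\boldsymbol B$ to every row of $\Theta$. The entry bound says that the images have length at most $\alpha\|\boldsymbol B\|_{\infty\to2}$. The rank bound says that they span at most $r$ dimensions.
3. Project onto that span and use Cauchy–Schwarz.

Items 2 and 3 form Proposition 2, whose proof is one chain of inequalities. It replaces the first two parts of the earlier solution, and Proposition 1 replaces the third. The reduction to (1) is unchanged.

The individual devices are known. The projection step is a weighted form of the trace–rank inequality; see de Wolf [2005, Sections 2 and 5.2] for its use in matrix rigidity. Bounding an $\infty\to2$ norm through sign vectors is standard; see Rebrova and Vershynin [2016, Sections 2 and 6], who build on work of Rebrova and Tikhomirov. Foygel et al. [2011] study weighting by observed row and column counts for the trace norm. What we add is the combination of these devices into a direct bound on (1), which to our knowledge is new.

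## 4 Theory

**Definition 1** (Error and ramp loss)**.** With any convention for $\operatorname{sign}0$, set

$$\operatorname{MCE}(\boldsymbol Y,\operatorname{sign}\Theta)=\frac1{d_1d_2}\sum_{\omega\in[d_1]\times[d_2]}\mathbb 1\{y_\omega\ne\operatorname{sign}\theta_\omega\},\qquad \varphi(t)=\min\{1,(1-t)_+\}.$$

**Theorem 4.1** (Uniform error bound)**.** *Fix $\boldsymbol Y\in\{-1,1\}^{d_1\times d_2}$, integers $r,n\ge1$, and numbers $\alpha>0$ and $\delta\in(0,1)$. Let $\omega_1,\dots,\omega_n$ be independent and uniform on $[d_1]\times[d_2]$. With probability at least $1-\delta$, every $\Theta\in\mathcal P(r,\alpha)$ satisfies*

$$\operatorname{MCE}(\boldsymbol Y,\operatorname{sign}\Theta)\le\frac1n\sum_{k=1}^n\varphi(y_{\omega_k}\theta_{\omega_k})+2\sqrt2\,\alpha\sqrt{\frac{(d_1+d_2)r}{n}}+\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{2}$$

**Corollary 1** (Theorem 5.1 of Wang [2020])**.** *Keep the sampling of Theorem 4.1, and let $\boldsymbol Y$ be random and independent of $\Omega$, for example with independent Bernoulli signs. Let $S(t)=(1-t)_+$ and $L=1$, or let $S(t)=\log_2(1+e^{-t})$ and $L=1/\log2$. With probability at least $1-\delta$ over $(\boldsymbol Y,\Omega)$, every $\hat\Theta\in\mathcal P(r,\alpha)$ satisfies*

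$$\operatorname{MCE}(\boldsymbol Y,\operatorname{sign}\hat\Theta)\le\frac Ln\sum_{k=1}^nS(y_{\omega_k}\hat\theta_{\omega_k})+2\sqrt2\,\alpha\sqrt{\frac{(d_1+d_2)r}{n}}+\sqrt{\frac{\log(3/\delta)}{2n}}.$$

*For $\varepsilon>0$, the last two terms total at most $\varepsilon$ once $n\ge\varepsilon^{-2}\max\{64\alpha^2r\max(d_1,d_2),\,2\log(3/\delta)\}$.*

**Remark 1** (Sign in the logistic loss)**.** Wang [2020] prints $S(t)=\log_2(e^t+1)$ and evaluates it at the margin $y_\omega\theta_\omega$. Read literally, that version is false. Take $\boldsymbol Y$ with all entries $1$, $\Theta=-\boldsymbol Y$, $r=\alpha=1$, $d_1=d_2=d$ and $n=d^2$. The error is $1$ and the loss term is $\log_2(1+e^{-1})/\log2<2/3$, while the other terms vanish as $d\to\infty$.

**Remark 2** (Distinct positions)**.** Above, repeated positions count with multiplicity. Both results also hold, with the same constants, when $\Omega$ is a uniformly random subset of size $n\le d_1d_2$. This covers the reading of Wang's statement in which $\Omega$ has no repetitions. The short deduction is at the end of Section 5.

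## 5 Proofs

**Proposition 2** (Projection inequality)**.** *Let $\boldsymbol B\in\mathbb R^{d_1\times d_2}$ have rows $\boldsymbol b_i$, and let $\Theta\in\mathcal P(r,\alpha)$ have rows $\boldsymbol\theta_i$, all regarded as vectors in $\mathbb R^{d_2}$. For any nonnegative weights $n_1,\dots,n_{d_1}$ with sum $n$,*

$$\sum_{i=1}^{d_1}\sqrt{n_i}\,\langle \boldsymbol b_i,\boldsymbol\theta_i\rangle\le\alpha\sqrt{nr}\,\|\boldsymbol B\|_{\infty\to2}.$$

*Proof.* Let $\Pi$ be the orthogonal projection of $\mathbb R^{d_1}$ onto the span of $\boldsymbol B\boldsymbol\theta_1,\dots,\boldsymbol B\boldsymbol\theta_{d_1}$. This span has dimension at most $r$, so $\sum_i\|\Pi\boldsymbol e_i\|_2^2=\operatorname{tr}\Pi\le r$. Since $\langle \boldsymbol b_i,\boldsymbol\theta_i\rangle=\langle \boldsymbol e_i,\boldsymbol B\boldsymbol\theta_i\rangle$, two applications of Cauchy–Schwarz give

$$\sum_i\sqrt{n_i}\,\langle \boldsymbol b_i,\boldsymbol\theta_i\rangle=\sum_i\sqrt{n_i}\,\langle\Pi\boldsymbol e_i,\boldsymbol B\boldsymbol\theta_i\rangle\le\alpha\|\boldsymbol B\|_{\infty\to2}\sum_i\sqrt{n_i}\,\|\Pi\boldsymbol e_i\|_2\le\alpha\|\boldsymbol B\|_{\infty\to2}\sqrt{nr}.\qquad\square$$

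*Proof of Theorem 4.1.* All maxima below are over the compact set $\mathcal P(r,\alpha)$.

**Step 1: the bound on (1).** Fix $\Omega$, and let $n_i$ be the number of indices $k$ with $i_k=i$. Define the rows of $\boldsymbol B$ by

$$\boldsymbol b_i=\frac1{\sqrt{n_i}}\sum_{k:\,i_k=i}\xi_k\boldsymbol e_{j_k},$$

with $\boldsymbol b_i=\boldsymbol 0$ if $n_i=0$. Different rows use different signs, so they are independent. For a sign vector $\boldsymbol x$ and $n_i>0$,

$$\mathbb E_\xi\exp(t\langle \boldsymbol b_i,\boldsymbol x\rangle)=\cosh(t/\sqrt{n_i})^{n_i}\le e^{t^2/2}.$$

Thus Assumption 1 holds. Moreover $\sum_k\xi_k\theta_{\omega_k}=\sum_i\sqrt{n_i}\langle \boldsymbol b_i,\boldsymbol\theta_i\rangle$. Propositions 2 and 1 now give, for every $\Omega$,

$$R(\Omega)\le\alpha\sqrt{2nr(d_1+d_2)}.\tag{3}$$

The next two steps are the standard reduction to (3), written out in full.

**Step 2: the expected deviation.** Put $f_\Theta(\omega)=\varphi(y_\omega\theta_\omega)\in[0,1]$, let $\bar f_\Theta$ be its average over all positions, and define

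$$G(\Omega)=\max_\Theta\Big\{\bar f_\Theta-\frac1n\sum_{k=1}^nf_\Theta(\omega_k)\Big\}.$$

A misclassified entry has $y_\omega\theta_\omega\le0$, and hence $f_\Theta(\omega)=1$. So $\operatorname{MCE}(\boldsymbol Y,\operatorname{sign}\Theta)\le\bar f_\Theta$, and it suffices to bound $G$ by the last two terms of (2).

Let $(\omega_k')$ be an independent copy of the sample. Apply Jensen's inequality, and then exchange $\omega_k$ with $\omega_k'$ whenever $\xi_k=-1$, which preserves their joint law. This gives

$$n\,\mathbb EG\le\mathbb E\max_\Theta\sum_k\xi_k\big(f_\Theta(\omega_k')-f_\Theta(\omega_k)\big)\le2\,\mathbb E\max_\Theta\sum_k\xi_kf_\Theta(\omega_k).$$

We replace $f_\Theta(\omega_k)$ by $\theta_{\omega_k}$ one index at a time. This is the contraction principle of Ledoux and Talagrand [1991], proved as in Meir and Zhang [2003]. Condition on everything except $\xi_k$, and let $a(\Theta)$ be the current sum of the other terms. Since $\varphi$ is 1-Lipschitz,

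$$\begin{aligned}
2\,\mathbb E_{\xi_k}\max_\Theta\{a(\Theta)+\xi_kf_\Theta(\omega_k)\}
&=\max_{\Theta,\Theta'}\{a(\Theta)+a(\Theta')+f_\Theta(\omega_k)-f_{\Theta'}(\omega_k)\}\\
&\le\max_{\Theta,\Theta'}\{a(\Theta)+a(\Theta')+|\theta_{\omega_k}-\theta'_{\omega_k}|\}\\
&=2\,\mathbb E_{\xi_k}\max_\Theta\{a(\Theta)+\xi_k\theta_{\omega_k}\}.
\end{aligned}$$

In the last equality, the symmetry between $\Theta$ and $\Theta'$ lets us drop the absolute value. After all $n$ replacements, (3) yields

$$\mathbb EG\le\frac2n\,\mathbb ER(\Omega)\le\mu,\qquad\text{where }\ \mu:=2\sqrt2\,\alpha\sqrt{\frac{(d_1+d_2)r}{n}}.$$

**Step 3: concentration.** We use the bounded-differences argument of McDiarmid [1989]. Changing one $\omega_k$ changes $G$ by at most $1/n$. Therefore, given $\omega_1,\dots,\omega_{k-1}$, the increment

$$D_k=\mathbb E[G\mid\omega_1,\dots,\omega_k]-\mathbb E[G\mid\omega_1,\dots,\omega_{k-1}]$$

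has mean zero and lies in an interval of length $1/n$. Its conditional log-moment generating function $\psi$ has $\psi(0)=\psi'(0)=0$. Also $\psi''\le1/(4n^2)$, because $\psi''$ is the variance of a tilted distribution on that interval. Hence $\psi(\lambda)\le\lambda^2/(8n^2)$, and successive conditioning gives

$$\mathbb Ee^{\lambda G}\le\exp\Big(\lambda\mu+\frac{\lambda^2}{8n}\Big)\quad\text{for all }\lambda\ge0.\tag{4}$$

For $u>0$, Markov's inequality with $\lambda=4nu$ gives $\mathbb P(G>\mu+u)\le e^{-2nu^2}$. Taking $u=\sqrt{\log(1/\delta)/(2n)}$ proves (2). $\square$

*Proof of Corollary 1.* Condition on $\boldsymbol Y$ and apply Theorem 4.1. It remains to check that $\varphi\le LS$. For the hinge loss this is immediate. The logistic loss is nonnegative and is at least $1$ for $t\le0$. For $t\ge0$, its tangent at zero gives $S(t)\ge1-t/(2\log2)\ge1-t$. So $\varphi\le S\le LS$ in both cases. The stated sample size makes each of the last two terms at most $\varepsilon/2$. $\square$

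*Proof of Remark 2.* We use the comparison of Hoeffding [1963]. Draw $\Omega$ with replacement, and complete its set of distinct positions uniformly at random to a set $T$ of size $n$. This construction is invariant under permutations of the $d_1d_2$ positions. Hence $T$ is a uniform subset of size $n$, and each $\omega_k$ is uniform on $T$ given $T$. It follows that

$$\mathbb E\Big[\sum_kf_\Theta(\omega_k)\ \Big|\ T\Big]=\sum_{\omega\in T}f_\Theta(\omega)\quad\text{for every }\Theta,$$

and so $G(T)\le\mathbb E[G(\Omega)\mid T]$. By Jensen's inequality, (4) also holds for $G(T)$. The rest of the proof is unchanged. $\square$
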